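# The Two Boundaries of Wilks' Theorem in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract**—The chi-square approximation to the likelihood ratio statistic is studied in exponential families of growing dimension $d$, for $n$ independent, not necessarily identically distributed observations. It is assumed only that each observation, centered and standardized by the Fisher information, has squared length at most $h$. For a true affine hypothesis of codimension $k$, the approximation holds if $hd=o(\sqrt k)$. It holds after a nonrandom shift if $hd+h^3d^2=o(k)$. Both orders are best possible over this class, already for logistic regression with offsets. When $h\asymp d/n$ and $k\asymp d$, the boundaries are $d\asymp n^{2/3}$ and $d\asymp n^{3/4}$. The positive results extend to canonical generalized linear models with uniformly subexponential standardized responses. For a simple hypothesis and an i.i.d. sample from an arbitrary exponential family with $d\ge2$, the chi-square tail remains an asymptotic upper bound on the event that the observed leverages are $o(d^{-1/2})$. The main tool is an explicit approximate $I$-projection.

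**Index Terms**—Bartlett correction, exponential family, $I$-projection, leverage, likelihood ratio, maximum likelihood (ML), Wilks' theorem.

## I. INTRODUCTION

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with joint distribution $P$ and nonsingular information matrix $J=\sum_i\operatorname{Cov}X_i$. Put

$$Z_i=J^{-1/2}(X_i-EX_i),\qquad S=\sum_iZ_i,\qquad \Lambda(\theta)=\ln Ee^{\langle\theta,S\rangle}.$$

The exponential family through $P$ with statistic $\sum_iX_i$ consists of the probability measures (PMs) $Q_\theta$ with $P$-densities $e^{\ell(\theta)}$, where $\ell(\theta)=\langle\theta,S\rangle-\Lambda(\theta)$. Any member of a family can play the role of $P$, so the true parameter is taken to be $0$. A true affine hypothesis is then a linear subspace $\Xi$. Its codimension is denoted by $k\geq1$, and its likelihood ratio statistic is

$$W_\Xi=2\sup_{\theta\in\mathbb R^d}\ell(\theta)-2\sup_{\theta\in\Xi}\ell(\theta),$$

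taken to be $+\infty$ if the first supremum is infinite. For $\Xi=\{0\}$ this is $W=2\Lambda^*(S)$, where $\Lambda^*$ is the convex conjugate of $\Lambda$.

### A. Likelihood Ratios and Leverage

The model is said to have *leverage at most $h$* if

$$\|Z_i\|^2\le h\quad\text{almost surely},\qquad 1\le i\le n. \tag{1}$$

Let $\kappa=\sum_iE\|Z_i\|^4$. Since $\sum_iE\|Z_i\|^2=d$, condition (1) implies $h\ge d/n$ and $\kappa\le hd$. In logistic regression with design vectors $x_i$, one can take $h=\max_i x_i^TJ^{-1}x_i$.

Limits are taken along arbitrary sequences of models, in which $n,d,k,h$ and all distributions may vary. We write $U\approx\chi^2_k$ if

$$\sup_t|\Pr\{U\le t\}-\Pr\{\chi_k^2\le t\}|\to0.$$

**Theorem 1:** Assume (1) and $h\ln(2d)\to0$.

i) If $\kappa=o(\sqrt k)$, then $W_\Xi\approx\chi^2_k$.

ii) If $\kappa+h\kappa^2=o(k)$, then $W_\Xi-b\approx\chi^2_k$ for some nonrandom numbers $b$.

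In particular, under (1), the condition $hd=o(\sqrt k)$ suffices for i), and $hd+h^3d^2=o(k)$ suffices for ii). Each of these implies $h\ln(2d)\to0$.

**Theorem 2:** Let sequences $1\le k\le d$ and $h>0$ satisfy $h\ln(2d)\to0$. Consider logistic regression models with offsets, of dimension $d$ and leverage at most $h$, with $n\le(d+1)\lceil2/h\rceil$ observations and a true hypothesis of codimension $k$.

i) If $hd/\sqrt k\to\infty$, there is a sequence of such models for which $(W_\Xi-k)/\sqrt k$ is not bounded in probability.

ii) If $(hd+h^3d^2)/k\to\infty$, there is a sequence of such models for which $|W_\Xi-b|/\sqrt k\to\infty$ in probability, for every choice of nonrandom $b$.

For models with $h=O(d/n)$, the resulting ranges are as follows.

| Codimension | $W_\Xi\approx\chi_k^2$ | $W_\Xi-b\approx\chi_k^2$ |
|---|---|---|
| general $k$ | $d^2/n=o(\sqrt k)$ | $d^2/n+d^5/n^3=o(k)$ |
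| $k$ bounded | $d=o(n^{1/2})$ | $d=o(n^{1/2})$ |
| $k\asymp d$ | $d=o(n^{2/3})$ | $d=o(n^{3/4})$ |

*Remark 1:* These are boundaries for the whole class, and a particular model can behave better. The shift $b$ is a difference of two medians. It depends on the true distribution, and no closed formula for it is claimed.

The proofs use the duality between ML estimation and minimization of the information divergence $D$. If $S$ has mean $a$ under a PM $Q$ with $D(Q\|P)$ finite, then

$$0\le D(Q\|Q_\theta)=D(Q\|P)-\langle\theta,a\rangle+\Lambda(\theta).$$

Hence

$$\Lambda^*(a)\le D(Q\|P); \tag{2}$$

compare Csiszár and Matúš [1, Corollary 4]. The PM $Q$ need not belong to the family. The maximal likelihood can therefore be bounded without first locating the ML estimate (MLE). This matters because, within the range of Theorem 1 ii), the MLE can lie far outside the region where the Hessian of $\Lambda$ is nearly constant.

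### B. Structure of the Paper

Section II constructs an approximate $I$-projection of $P$ to the PMs with a given mean of $S$. Section III collects probabilistic estimates. Section IV proves a finite-sample expansion of $W$, shows that its remainder concentrates, and derives Theorem 1. Section V removes all assumptions on the family in the i.i.d. case, at the price of a one-sided conclusion. The examples that prove Theorem 2 are in Section VI, and Section VII treats unbounded responses. Two computations are deferred to the Appendix.

The letters $c,C$ denote positive constants, absolute except in Section VII. The value of $C$ may change from line to line. Matrix norms are operator norms.

### C. Previous Results

For fixed $d$, the chi-square limit is due to Wilks [2], and its correction by a constant to Bartlett [3]. Huber [4] identified leverage as the quantity governing regression with many parameters; see also Mammen [5]. Haberman [6] studied exponential response models of growing dimension. Barron and Sheu [7] used information projections to obtain rates for the MLE in growing families.

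The closest predecessor is Portnoy [8]. For i.i.d. observations and a simple hypothesis, he proved the chi-square approximation when $d^{3/2}/n\to0$, under moment conditions that hold uniformly near the true parameter. The exponent $2/3$ is thus his. Theorem 1 i) imposes a condition at the true distribution only, and covers arbitrary designs and codimensions. Spokoiny's finite-sample theory [9] applies to much more general models, but requires $d^3/n\to0$ for the Wilks expansion in the regular i.i.d. case.

More is known for special models. Morris [10] proved a central limit theorem for the recentered statistic in sparse multinomials. He, Meng, Zeng, and Xu [11] found the boundaries of the plain and Bartlett-corrected approximations for several Gaussian testing problems. Sur, Chen, and Candès [12] obtained a rescaled chi-square limit for logistic regression with Gaussian design and $d$ proportional to $n$. Chardon, Pathak, and Zhivotovskiy [13] study the finite-sample size of $W$ in logistic regression. They also use its representation as a convex conjugate to prove bounds for one-parameter exponential families.

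We know of no earlier counterpart of Theorem 1 ii) for arbitrary designs, or of the term $h^3d^2$ and the exponent $3/4$. The examples of Section VI build on the accumulation of bias discovered by Neyman and Scott [14]. The generalized MLE in Section V is that of [1].

## II. AN APPROXIMATE $I$-PROJECTION

Condition (1) is assumed in Sections II–IV. Let $\nu$ be the sum of the distributions of $Z_1,\dots,Z_n$. Then

$$\int z\,d\nu=0,\qquad\int zz^T d\nu=I,\qquad\int\|z\|^4d\nu=\kappa .$$

The coordinate functions are orthonormal in $L_2(\nu)$, so Bessel's inequality gives

$$\Big\|\int z\,\varphi(z)\,d\nu\Big\|^2\le\int\varphi^2d\nu. \tag{3}$$

For $s\in\mathbb R^d$ define

$$T(s)=\int\langle s,z\rangle^3d\nu,\qquad V(s)=\int\langle s,z\rangle^4e^{|\langle s,z\rangle|}d\nu,\qquad Y(s)=\int_{|\langle s,z\rangle|>1/8}\langle s,z\rangle^2d\nu.$$

Call $s$ *regular* if $hY(s)\le1/64$.

**Lemma 1:** For every $s$,

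$$\Lambda^*(s)\ge\tfrac12\|s\|^2-\tfrac16T(s)-CV(s). \tag{4}$$

If $s$ is regular and $\|w\|\le1/(8\sqrt h)$, then

$$\Lambda^*(s+w)\le\tfrac12\|s+w\|^2-\tfrac16T(s)+C\big(V(s)+\|w\|^2\big). \tag{5}$$

*Proof:* By $\ln x\le x-1$ and Taylor's formula,

$$\Lambda(s)\le\int(e^{\langle s,z\rangle}-1)\,d\nu\le\tfrac12\|s\|^2+\tfrac16T(s)+\tfrac1{24}V(s).$$

Since $\Lambda^*(s)\ge\|s\|^2-\Lambda(s)$, this proves (4).

For (5), we truncate a linear density and then restore its mean. Write $\langle s,z\rangle=\tau(z)+y(z)$, where $\tau(z)=\langle s,z\rangle$ if $|\langle s,z\rangle|\le1/8$, and $\tau(z)=0$ otherwise. Let $v=\int zy\,d\nu$. By (3), $\|v\|^2\le Y(s)$. Put

$$r_i(z)=\langle v+w,z\rangle+Ey(Z_i),\qquad g_i=\tau+r_i.$$

As $Ey(Z_i)=-E\tau(Z_i)$, we have $Eg_i(Z_i)=0$ and $|g_i(Z_i)|\le\frac18+\frac14+\frac18=\frac12$. Thus $\prod_i(1+g_i(Z_i))$ is the $P$-density of a PM $Q$.

Below, functions inside the $i$th expectation are evaluated at $Z_i$. We can write

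$$g_i(z)=\langle s+w,z\rangle-f_i(z),\qquad f_i(z)=y(z)-Ey(Z_i)-\langle v,z\rangle.$$

Here $\sum_iE[Z_if_i]=0$, and $\sum_iEf_i^2=\sum_i\operatorname{Var}y(Z_i)-\|v\|^2\le Y(s)$. Consequently, $S$ has mean $s+w$ under $Q$, and

$$\sum_iEg_i^2\le\|s+w\|^2+Y(s). \tag{6}$$

Also,

$$\sum_iEr_i^2\le\|v+w\|^2+Y(s)\le2\|w\|^2+3Y(s). \tag{7}$$

Now $D(Q\|P)=\sum_iE\eta(g_i)$, where $\eta(x)=(1+x)\ln(1+x)-x$. Since $\eta''\le2$ on $[-\frac12,\frac12]$,

$$\begin{aligned}\eta(g_i)&\le\eta(\tau)+r_i\ln(1+\tau)+r_i^2\\&\le\tfrac12\tau^2-\tfrac16\tau^3+\tau^4+r_i\tau+|r_i|\tau^2+r_i^2\\&\le\tfrac12g_i^2-\tfrac16\tau^3+\tfrac32\tau^4+r_i^2.\end{aligned}$$

Finally, $\int\tau^4d\nu\le V(s)$, $|\int\tau^3d\nu-T(s)|\le8V(s)$, and $Y(s)\le64V(s)$. Taking expectations, summing, and using (2), (6), and (7) yields (5). ∎

**Corollary 1:** If $s$ is regular, the supremum defining $\Lambda^*(s)$ is attained at a unique $\theta(s)$, and

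$$\big|2\Lambda^*(s)-\|s\|^2\big|\le\tfrac13|T(s)|+CV(s),$$

$$\|\theta(s)-s\|\le C\big(\sqrt{V(s)}+V(s)\sqrt h\big).$$

*Proof:* By (5), $\Lambda^*$ is bounded on a ball around $s$. Hence $\langle\theta,s\rangle-\Lambda(\theta)\to-\infty$ as $\|\theta\|\to\infty$. This function is upper semicontinuous and strictly concave, so it has a unique maximizer. The first bound follows from (4) and from (5) with $w=0$.

For the second, the same inequalities give

$$\langle\theta(s),w\rangle\le\Lambda^*(s+w)-\Lambda^*(s)\le\langle s,w\rangle+C\big(V(s)+\|w\|^2\big).$$

Taking $w$ in the direction of $\theta(s)-s$, we obtain $\|\theta(s)-s\|\le C(V(s)/t+t)$ for $0<t\le1/(8\sqrt h)$. It remains to minimize over $t$. ∎

## III. AUXILIARY RESULTS

Three standard inequalities will be used.

a) *Efron–Stein inequality* [15, Theorem 3.1]. Let $F$ be a square-integrable function of independent variables, and let $F_i$ be obtained by replacing the $i$th variable with an independent copy. Then $\operatorname{Var}F\le\sum_iE(F-F_i)_+^2$.

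b) *Matrix Chernoff bound* [16, Theorem 5.1.1]. Independent positive semidefinite $d\times d$ matrices with $\|M_i\|\le a$ satisfy
$$E\Big\|\sum_iM_i\Big\|\le(e-1)\Big\|\sum_iEM_i\Big\|+a\ln d.$$

c) *Matrix Rademacher bound* [16, Theorem 4.1.1]. For fixed symmetric $d\times d$ matrices with $\|\sum_iM_i^2\|\le a$ and independent fair signs $\varepsilon_i$,
$$\Pr\Big\{\Big\|\sum_i\varepsilon_iM_i\Big\|\ge t\Big\}\le2de^{-t^2/(2a)}.$$

In addition, $e^u\le1+u+u^2$ for $|u|\le1$. Thus, for every unit vector $x$,

$$Ee^{\lambda\langle x,Z_i\rangle}\le e^{\lambda^2E\langle x,Z_i\rangle^2},\qquad Ee^{\lambda\langle x,S\rangle}\le e^{\lambda^2},\qquad|\lambda|\le h^{-1/2}. \tag{8}$$

**Lemma 2:** There is $c>0$ such that $h\ln(2d)\le c$ implies

$$EV(S)\le C\kappa,\qquad\Pr\{S\text{ is not regular}\}\le\tfrac14e^{-c/h},\qquad E\Big\|\sum_iZ_iZ_i^T\Big\|\le C.$$

*Proof:* We may suppose $h\le1/4$. For $z\ne0$ let $\zeta=\langle S,z\rangle/\|z\|$. By (8) with $\lambda=\pm2$, we have $E\zeta^4e^{|\zeta|}\le C$. Integration over $z$ gives the first claim.

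By (8) with $\lambda=\pm1/(16\sqrt h)$,

$$\Pr\{|\zeta|>1/(8\sqrt h)\}\le2e^{-1/(256h)}.$$

The Cauchy–Schwarz inequality then gives $EY(S)\le Cde^{-1/(512h)}$. Hence $S$ is not regular with probability at most $Chde^{-1/(512h)}$. For small $c$, this is at most $\frac14e^{-c/h}$, because $d\le e^{c/h}$ and $h\le c/\ln2$.

The last claim follows from b). ∎

The next two lemmas are proved in the Appendix. Limit theorems like Lemma 4 are known; see Peng and Schick [17].

**Lemma 3:** $E|T(S)|\le C(\kappa+\sqrt\kappa)$.

**Lemma 4:** Let $\Pi$ be an orthogonal projection of rank $k\geq1$, and let $h\to0$. If $U=\|\Pi S\|^2+o_P(\sqrt k)$, then $U\approx\chi_k^2$.

## IV. EXPANSION OF THE LIKELIHOOD RATIO

Write $\sigma=\sqrt\kappa+\kappa\sqrt h$. The following theorem bounds both the size of the remainder $W-\|S\|^2$ and its fluctuations. The two bounds lead to the two boundaries.

**Theorem 3:** There are absolute constants $c,C$ with the following property. Assume (1) and $h\ln(2d)\le c$. Then there is a nonrandom number $b$ such that, for each $0<\delta<1$, with probability at least $1-\delta-e^{-c/h}$ the MLE $\hat\theta$ exists and

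$$\|\hat\theta-S\|\le C\sigma/\delta, \tag{9}$$

$$\big|W-\|S\|^2\big|\le C(\kappa+\sqrt\kappa)/\delta, \tag{10}$$

$$\big|W-\|S\|^2-b\big|\le C\sigma/\delta^{3/2}. \tag{11}$$

*Proof:* It suffices to treat $\delta\le1/4$. Let $\Omega$ be the event that $S$ is regular, $V(S)\le C\kappa/\delta$, and $|T(S)|\le C(\kappa+\sqrt\kappa)/\delta$. By Lemmas 2 and 3 and Markov's inequality,

$$\Pr(\Omega)\ge1-\tfrac12\delta-\tfrac14e^{-c/h}.$$

On $\Omega$, Corollary 1 gives the existence of $\hat\theta$, together with (9) and (10). If $\kappa\le1$, then (11) follows with $b=0$.

Suppose $\kappa>1$. With $\Psi(\theta)=\|\theta\|^2-2\Lambda(\theta)$, the remainder is the value at $S$ of

$$R(s)=2\Lambda^*(s)-\|s\|^2=\sup_\theta\big[\Psi(\theta)-\|\theta-s\|^2\big].$$

Choose $L=C\sigma^2/\delta^2$ so that $L\ge\kappa$ and, on $\Omega$,

$$|R(S)|\le L,\qquad\Psi(\hat\theta)=R(S)+\|\hat\theta-S\|^2\le L.$$

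Define

$$F(s)=\max\Big\{-L,\ \sup_\theta\big[\min\{\Psi(\theta),L\}-\|\theta-s\|^2\big]\Big\}.$$

Then $F$ is bounded, and $F(S)=R(S)$ on $\Omega$. The inner supremum is attained, since the function in brackets is upper semicontinuous and tends to $-\infty$ as $\|\theta\|\to\infty$.

If $F(s)>-L$, take a maximizer $\theta$ and put $u=\theta-s$. Then $\|u\|^2\le2L$. Using the same $\theta$ at the point $s+x$ gives

$$F(s)-F(s+x)\le-2\langle u,x\rangle+\|x\|^2,\qquad x\in\mathbb R^d. \tag{12}$$

If $F(s)=-L$, then (12) holds with $u=0$. Thus (12) is available at every $s$, regular or not.

Let $Z_i'$ be independent copies of the $Z_i$, and let $\Delta_i=Z_i'-Z_i$. By (12),

$$\sum_i\big(F(S)-F(S+\Delta_i)\big)_+^2\le16L\Big\|\sum_i\Delta_i\Delta_i^T\Big\|+2\sum_i\|\Delta_i\|^4.$$

Since $\Delta_i\Delta_i^T\preceq2Z_iZ_i^T+2Z_i'Z_i'^T$, Lemma 2 and the Efron–Stein inequality yield

$$\operatorname{Var}F(S)\le C(L+\kappa)\le CL.$$

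By Chebyshev's inequality, $F(S)$ lies in a fixed interval of length $C\sigma/\delta^{3/2}$ except with probability $\delta/2$. Hence $R(S)$ lies in this interval with probability greater than $1/2$, and the interval contains every median of $R(S)$. Taking a median for $b$ proves (11), with $b$ independent of $\delta$. ∎

*Proof of Theorem 1:* Let $\Pi$ project onto $\Xi^\perp$. The subfamily $\{Q_\theta:\theta\in\Xi\}$ has standardized observations $(I-\Pi)Z_i$. Its dimension, leverage, and value of $\kappa$ do not exceed those of the full family. Apply Theorem 3 to the full family and, unless $\Xi=\{0\}$, to the subfamily. Subtraction gives

$$W_\Xi=\|\Pi S\|^2+O_P(\kappa+\sqrt\kappa),\qquad W_\Xi-b=\|\Pi S\|^2+O_P(\sigma)$$

for suitable nonrandom $b$. Lemma 4 now proves i) and ii).

For the last assertion, use $\kappa\le hd$. Since $k\le d$, the condition $hd=o(\sqrt k)$ implies $h^2d\to0$, and $h^3d^2=o(k)$ implies $h^3d\to0$. In both cases $h\ln(2d)\to0$. ∎

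## V. ML ESTIMATES WITHOUT REGULARITY CONDITIONS

In this section, $X_1,\dots,X_n$ are i.i.d. with an arbitrary distribution $\mu$ on $\mathbb R^d$. No moments are assumed, and the exponential family based on $\mu$ need not be steep. With $\Lambda_\mu(\theta)=\ln\int e^{\langle\theta,x\rangle}d\mu$ and sample mean $\bar X$, the statistic for the simple hypothesis $\mu$ is

$$W=2n\Lambda_\mu^*(\bar X)\in[0,\infty].$$

The *observed leverage* $\hat h$ is the least number such that

$$f(X_i)^2\le\hat h\sum_jf(X_j)^2$$

for all $i$ and all affine functions $f$. It is the largest diagonal entry of the hat matrix of the vectors $(1,X_i)$, and depends on the sample alone.

**Theorem 4:** If $d\ge2$ and $h\sqrt d\to0$, then, uniformly in $\mu$, $n$, and $t$,

$$\Pr\{W>t,\ \hat h\le h\}\le\Pr\{\chi_d^2>t\}+o(1).$$

*Remark 2:* When $W$ is finite, the generalized MLE $R^*_{\bar X}$ of [1, Theorem 6] exists, and that theorem gives $2nD(R^*_{\bar X}\|\mu)\le W$. The same bound therefore applies to the event that $\hat h\le h$ and the generalized MLE either fails to exist or has divergence from $\mu$ greater than $t/(2n)$.

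*Remark 3:* No reverse inequality is possible, since $W=0$ when $\Lambda_\mu$ is finite only at the origin. The restriction $d\ge2$ is needed. If $\mu$ is Bernoulli with mean $\lambda/n$, the all-zero sample has $\hat h=1/n$ and $W>2\lambda$. Its probability tends to $e^{-\lambda}$, which exceeds $\Pr\{\chi_1^2>2\lambda\}$.

*Proof of Theorem 4:* It suffices to argue along an arbitrary sequence of $\mu$ and $n$. Put

$$G=\{\hat h\le h\},\qquad\epsilon=2(d+1)e^{-1/(16h)},\qquad\gamma=2\sqrt\epsilon+36h.$$

As $\gamma\to0$, we may suppose $\Pr(G)>\gamma$. We shall find a conditioning of $\mu$ that satisfies (1).

Take an independent sample $X_1',\dots,X_n'$, with corresponding event $G'$. On affine functions, define the quadratic forms

$$A(f)=\sum_if(X_i)^2,\qquad A'(f)=\sum_if(X_i')^2.$$

On $G\cap G'$ the pooled sample has observed leverage at most $h$. This property is preserved when any $X_i$ is exchanged with $X_i'$.

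Fix pairs $(X_i,X_i')$ with this property, and exchange them independently at random. Use orthonormal coordinates for $A+A'$, modulo its kernel. The form $A-A'$ becomes $\sum_i\varepsilon_iM_i$, where $M_i=v_iv_i^T-v_i'v_i'^T$ and

$$\|v_i\|^2,\ \|v_i'\|^2\le h,\qquad\sum_i(v_iv_i^T+v_i'v_i'^T)=I.$$

Thus $\sum_iM_i^2\preceq2hI$. By c) with $t=1/2$, the probability that $G\cap G'$ occurs and

$$A'/3\le A\le3A' \tag{13}$$

fails is at most $\epsilon$. By Fubini's theorem, we can fix the second sample so that the event $G_1=G\cap\{(13)\text{ holds}\}$ satisfies

$$\Pr(G\setminus G_1)\le\epsilon/\Pr(G)\le\gamma/4.$$

In particular, $\Pr(G_1)>18h$.

On $G_1$, all observations belong to the compact set

$$B=\{x:f(x)^2\le3hA'(f)\text{ for all affine }f\}.$$

Let $\mu_B=\mu(\cdot\,|B)$. We claim that $n\int f^2d\mu_B\ge A'(f)/6$ for every affine $f$. Suppose this fails for some $f$. Under sampling from $\mu_B$, the variable $A(f)$ then has mean less than $A'(f)/6$ and variance at most $hA'(f)^2/2$. By Chebyshev's inequality, it reaches $A'(f)/3$ with probability at most $18h$. This contradicts $\Pr(G_1)>18h$.

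It follows that $f(x)^2\le18hn\int f^2d\mu_B$ for $x\in B$. Thus $n$ observations from $\mu_B$, considered in the affine hull of its support, have leverage at most $18h$. Let $r\le d$ be the dimension of that hull. Theorem 1 i) gives

$$W_B:=2n\Lambda^*_{\mu_B}(\bar X)\approx\chi_r^2$$

under sampling from $\mu_B$. If $r=0$, both sides are zero.

Put $\lambda=-n\ln\mu(B)$. Since $\Lambda_\mu\ge\Lambda_{\mu_B}+\ln\mu(B)$, we have $W\le W_B+2\lambda$. The whole sample lies in $B$ with probability $e^{-\lambda}$, and is then i.i.d. from $\mu_B$. Hence

$$\Pr\{W>t,\ G\}\le e^{-\lambda}\Pr\{\chi_d^2>t-2\lambda\}+o(1).$$

For every real $x$, we have $e^{-\lambda}\Pr\{\chi^2_2>x-2\lambda\}\le\Pr\{\chi_2^2>x\}$. Convolution with $\chi^2_{d-2}$ extends this inequality to all $d\ge2$ and completes the proof. ∎

## VI. EXAMPLES

*Example 1:* In the $\beta$-model on $d\geq3$ vertices, the edges $\{i,j\}$ appear independently, with probabilities $p_{ij}$ whose logits are $\beta_i+\beta_j$. Let $\rho=\min_{i<j}p_{ij}(1-p_{ij})$. Then $J\succeq\rho(d-2)I$, so (1) holds with $h=2/(\rho(d-2))$. For every true affine hypothesis with $k\asymp d$, the chi-square approximation therefore holds if $\rho d^{1/2}\to\infty$. It holds after a shift if $\rho d^{2/3}\to\infty$.

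*Example 2:* A *cell* consists of $m$ Bernoulli trials with a common success probability. Consider cells $1,\dots,q$ with true probability $1/3$, and a cell $0$ with true probability $1/2$. Let $p_j$ be the observed proportions, and let $t_j$ be the deviations of the logits from their true values.

In the *free* model, $t_0,\dots,t_q$ are unrestricted. In the *tied* model,

$$t_0=\alpha\sum_{j=1}^qt_j,\qquad\alpha=\max\Big\{\frac1{6m},\frac1{\sqrt q}\Big\}. \tag{14}$$

The free model has leverage at most $2/m$, and hence so does its tied submodel. Denote their statistics for the simple hypothesis by $W_{\rm free}$ and $W_{\rm tied}$. Let $I(x)$ and $I_0(x)$ be the divergences of the Bernoulli distribution with mean $x$ from those with means $1/3$ and $1/2$. Then

$$W_{\rm free}=2m\sum_{j=1}^qI(p_j)+2mI_0(p_0),\qquad I_0(x)\le4(x-\tfrac12)^2.$$

**Lemma 5:** Suppose $q/m\to\infty$ and $m/\ln q\to\infty$.

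i) With probability tending to one, $W_{\rm free}-W_{\rm tied}\ge q/(40m)$.

ii) Fix $a>0$. With probability tending to one, $p_1,\dots,p_q$ are such that $W_{\rm tied}$, as a function of $p_0$, decreases with slope at least $\alpha q/4$ in absolute value on the interval $|p_0-\frac12|\le a/\sqrt m$.

*Proof:* Hoeffding's and Chebyshev's inequalities give

$$\max_{j\ge1}|p_j-\tfrac13|=o_P(1),\qquad\sum_{j\ge1}(p_j-\tfrac13)=O_P\big(\sqrt{q/m}\big),$$

$$\sum_{j\ge1}(p_j-\tfrac13)^2=\big(\tfrac29+o_P(1)\big)\frac qm.$$

The first three derivatives of $I$ at $1/3$ are $0$, $9/2$, and $-27/4$. By Taylor's formula, the increasing function $B(s)=\sum_{j\ge1}I'(p_j+s)$ therefore satisfies

$$B(s)=\frac qm\Big(-\frac34+\frac92ms+o_P(1)\Big), \tag{15}$$

uniformly for $0\le s\le1/m$.

i) The tied likelihood depends on the data through $p_j+\alpha p_0$, $j\ge1$. It is unchanged if each $p_j$ is replaced by $p_j+s$, and $p_0$ by $p_0-s/\alpha$. Thus

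$$W_{\rm tied}\le2m\sum_{j\ge1}I(p_j+s)+2mI_0(p_0-s/\alpha).$$

Take $s=1/(24m)$. Then $s/\alpha\le\min\{1/4,\sqrt q/(24m)\}$. All arguments lie in $(0,1)$ with probability tending to one, and

$$I_0(p_0-s/\alpha)\le O_P(1/m)+\frac q{72m^2}.$$

Integration of (15) over $[0,s]$ now yields

$$W_{\rm free}-W_{\rm tied}\ge\frac{2q}m\Big(\frac7{256}-\frac1{72}+o_P(1)\Big),$$

which implies i).

ii) By (15), with probability tending to one, $p_1,\dots,p_q\in(\frac14,\frac12)$ and

$$B\big(1/(8m)\big)\le-q/(8m).$$

Fix such proportions, and let $p_0$ be any real number in the stated interval. For large $m$, all proportions lie in $(0,1)$, so the tied MLE exists. Denote its fitted probabilities by $\pi_j$. The likelihood equations and (14) give

$$\pi_j=p_j+s\quad(j\ge1),\qquad s=\alpha(p_0-\pi_0),\qquad\hat t_0=\alpha B(s).$$

We claim that, eventually and for all such $p_0$,

$$\hat t_0\le-\alpha q/(8m). \tag{16}$$

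If not, then $B(s)>-q/(8m)$, whence $s>1/(8m)$. On the other hand, the logistic function is positive and has slope at most $1/4$. Hence $\frac12-\pi_0\le\min\{\frac12,\alpha q/(32m)\}$, and

$$s\le\frac{\alpha a}{\sqrt m}+\min\Big\{\frac\alpha2,\frac{\alpha^2q}{32m}\Big\}\le o(1/m)+\frac1{12m}.$$

The last bound holds for either value of $\alpha$ in (14). This contradiction proves (16).

The function $p_0\mapsto W_{\rm tied}$ is convex and has subgradient $2m\hat t_0$. Thus (16) implies ii). ∎

*Proof of Theorem 2:* Take $m=\lceil2/h\rceil$ and $q=\lfloor d/2\rfloor$. Either hypothesis of the theorem implies $hd\to\infty$, so Lemma 5 applies. To adjust the dimensions, add independent cells of size $m$, each with its own parameter and true probability $1/2$. A cell is *tested* if the hypothesis fixes its parameter at the true value.

If $k\le d-q$, use the free model with $d-q-1$ added cells. The hypothesis imposes (14) and tests $k-1$ added cells. Then

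$$W_\Xi=W_{\rm free}-W_{\rm tied}+U,$$

where $U$ is the sum of the statistics of the tested added cells.

If $k>d-q$, then $k>q$. Use the tied model with $d-q$ added cells. The hypothesis sets $t_1=\dots=t_q=0$ and tests $k-q$ added cells. Then

$$W_\Xi=W_{\rm tied}+U.$$

In both cases the dimension is $d$, the codimension is $k$, the leverage is at most $h$, and $n\le(d+1)m$.

i) We compare this model with one having $d$ free cells, of which $k$ are tested. In the first case, replace the constraint (14) by $t_0=0$. In the second case, untie and test cell $0$, and delete one tested added cell.

The statistic of a single cell is $O_P(1)$. Hence the statistics of the two models differ by

$$\pm(W_{\rm free}-W_{\rm tied})+O_P(1).$$

By Lemma 5 i), the absolute value of this difference, divided by $\sqrt k$, tends to infinity in probability. Thus $(W_\Xi-k)/\sqrt k$ is not bounded in probability for at least one of the two sequences of models.

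ii) Fix $a,x>0$ and condition on all cells other than cell $0$. If $|p_0-\frac12|\le a/\sqrt m$, then $0\le2mI_0(p_0)\le8a^2$. For such $p_0$, the event $|W_\Xi-b|\le x\sqrt k$ confines $W_{\rm tied}$ to a fixed interval of length $l=2x\sqrt k+8a^2$.

On the event of Lemma 5 ii), this allows at most $4lm/(\alpha q)+1$ values of $p_0$. Each has probability at most $m^{-1/2}$. Therefore

$$\Pr\{|W_\Xi-b|\le x\sqrt k\}\le\frac1{4a^2}+\frac{4l\sqrt m}{\alpha q}+o(1).$$

By (14), $\alpha^2q^2/m\asymp hd+h^3d^2$, so the middle term tends to zero. Letting $a\to\infty$ completes the proof. ∎

*Remark 4:* Inequality (16) explains the second boundary. If $h^2d\to\infty$, the fitted success probability of cell $0$ is exponentially small in $h^2d$, although both its true and observed values are close to $1/2$. The accumulated bias of the other cells drives this cell to the boundary. Its ordinary sampling fluctuations are then multiplied by a large fitted logit.

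## VII. UNBOUNDED RESPONSES

In a canonical generalized linear model with scalar responses, the standardized observations have the form

$$Z_i=\xi_iu_i,\qquad E\xi_i=0,\qquad E\xi_i^2=1,\qquad\sum_iu_iu_i^T=I,$$

with nonrandom $u_i$. The numbers $\|u_i\|^2$ are the usual weighted leverages at the true parameter.

**Theorem 5:** Suppose $\|u_i\|^2\le h$ and $Ee^{|\xi_i|/K}\le2$ for all $i$, with $K$ fixed. Then Theorems 1 and 3 hold without (1), with $\ln^3(2d)$ in place of $\ln(2d)$ and with constants depending on $K$.

This covers, for instance, Poisson responses with means bounded away from zero, and gamma responses with fixed shape.

*Proof:* Let $\psi_i(x)=\ln Ee^{x\xi_i}$ and $\gamma_i=E\xi_i^3$. On a neighborhood of zero depending only on $K$, we have $\frac12\le\psi_i''\le2$, and the third and fourth derivatives of $\psi_i$ are uniformly bounded. Near zero, $(\psi_i^*)'$ is the inverse of $\psi_i'$. Hence there is $0<a\le1$, depending only on $K$, such that for $|x|\le2a$,

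$$\psi_i(x)\le\min\big\{x^2,\ \tfrac12x^2+\tfrac16\gamma_ix^3+Cx^4\big\},\qquad\psi_i^*(x)\le\tfrac12x^2-\tfrac16\gamma_ix^3+Cx^4.$$

In particular, (8) holds for $|\lambda|\le a/\sqrt h$.

Redefine $V(s)=\sum_i\langle s,u_i\rangle^4$, and call $s$ regular if $\max_i|\langle s,u_i\rangle|\le a$. For regular $s$, the bound on $\psi_i$ gives (4). Since $\sum_iu_iu_i^T=I$, Fenchel's inequality gives

$$\Lambda^*(s+w)\le\sum_i\psi_i^*(\langle s+w,u_i\rangle).$$

For $|x|,|y|\le a$, both $|(x+y)^3-x^3|$ and $(x+y)^4$ are at most $C(x^4+y^2)$. Thus (5) holds for regular $s$ and $\|w\|\le a/\sqrt h$, and Corollary 1 follows as before.

Next we verify the conclusions of Lemma 2 when $h\ln^3(2d)\le c$. By (8), $EV(S)\le C\sum_i\|u_i\|^4\le C\kappa$. For $u_i\ne0$, let $\zeta_i=\langle S,u_i\rangle/\|u_i\|$. Then (8) and the Cauchy–Schwarz inequality give

$$\Pr\{S\text{ is not regular}\}\le\sum_i\frac{\|u_i\|^2}{a^2}E\big[\zeta_i^2;\ |\zeta_i|>a/\sqrt h\big]\le Cde^{-a^2/(8h)}.$$

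This is at most $\frac14e^{-c/h}$ for small $c$.

Split $\sum_iZ_iZ_i^T$ according to whether $\|Z_i\|^2\le1/\ln(2d)$. The part satisfying this inequality has bounded expected norm, by b). The other part has expected trace at most

$$Cd\exp\Big(-\frac1{2K\sqrt{h\ln(2d)}}\Big),$$

which is bounded for small $c$.

The proof of Lemma 3 does not use (1). The proof of Lemma 4 uses only (8) for $|\lambda|\le1$ and the moment bound (17) below. Both remain valid for small $h$. The proofs in Section IV therefore apply without change. ∎

## APPENDIX

*Proof of Lemma 3:* First,

$$\iint|\langle z,z'\rangle|^3d\nu\,d\nu\le\iint\langle z,z'\rangle^2\,\frac{\|z\|^2+\|z'\|^2}2\,d\nu\,d\nu=\kappa.$$

Write $T(S)=\sum_{i,j,l}t(Z_i,Z_j,Z_l)$, where

$$t(x,y,w)=\int\langle x,z\rangle\langle y,z\rangle\langle w,z\rangle\,d\nu.$$

The terms with $i=j=l$ contribute at most $\kappa$ in $L_1$.

Terms with three distinct indices are orthogonal when their index sets differ. Their sum has second moment at most

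$$6\iiint t^2\,d\nu\,d\nu\,d\nu=6\iint\langle z,z'\rangle^3d\nu\,d\nu\le6\kappa.$$

The remaining terms sum to $3\sum_{i\ne j}\langle A_i,Z_j\rangle$, where $A_i=\int\langle Z_i,z\rangle^2z\,d\nu$. Put $a=\sum_iEA_i=\int\|z\|^2z\,d\nu$. By (3),

$$\|a\|^2\le\kappa,\qquad\sum_iE\|A_i\|^2\le\iint\langle z,z'\rangle^4d\nu\,d\nu\le\kappa^2.$$

Now

$$\sum_{i\ne j}\langle A_i,Z_j\rangle=\langle a,S\rangle-\sum_j\langle EA_j,Z_j\rangle+\sum_{i\ne j}\langle A_i-EA_i,Z_j\rangle.$$

In the last sum, terms with different unordered pairs of indices are orthogonal. Using $\sum_j\operatorname{Cov}Z_j=I$, the second moments of the three expressions on the right are at most $\kappa$, $\kappa^2$, and $2\kappa^2$. The lemma follows. ∎

*Proof of Lemma 4:* We use Lindeberg's replacement method. Let $G_i$ be independent centered Gaussian vectors with the covariances of $\Pi Z_i$, independent of the $Z_i$. For $h\le1$,

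$$\sum_iE\big(\|\Pi Z_i\|^3+\|\Pi Z_i\|^6+\|G_i\|^3+\|G_i\|^6\big)\le Ck\sqrt h. \tag{17}$$

Let $\varphi$ be a bounded function whose first three derivatives are bounded by $M$, and put $f(s)=\varphi((\|s\|^2-t)/\sqrt k)$. Define

$$H_i=\sum_{j<i}G_j+\sum_{j>i}\Pi Z_j.$$

By (8), $E|\langle H_i,x\rangle|^3\le C\|x\|^3$. For $0\le\lambda\le1$, the third derivative of $\lambda\mapsto f(H_i+\lambda x)$ is bounded in absolute value by

$$CM\left[\frac{(|\langle H_i,x\rangle|+\|x\|^2)^3}{k^{3/2}}+\frac{(|\langle H_i,x\rangle|+\|x\|^2)\|x\|^2}{k}\right].$$

The expectation of this bound is at most $CM(\|x\|^3+\|x\|^6)/k$.

Replace the vectors $\Pi Z_i$ by $G_i$, one at a time. The Taylor terms of order at most two cancel in expectation, so (17) gives

$$\Big|Ef(\Pi S)-Ef\Big(\sum_iG_i\Big)\Big|\le CM\sqrt h,$$

uniformly in $t$ and $k$.

For $0<\epsilon\le1$, the distribution $\chi_k^2$ gives mass at most $C\sqrt\epsilon$ to any interval of length $\epsilon\sqrt k$. This is immediate for $k=1$, and for $k\ge2$ the density is at most $C/\sqrt k$. Approximating the indicator of a half-line from above and below by functions $\varphi$ therefore proves $\|\Pi S\|^2\approx\chi_k^2$. The same interval bound shows that adding a term $o_P(\sqrt k)$ preserves the approximation. ∎
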